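\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\poll}{\mathrm{poll}}
\newcommand{\evt}{\mathrm{evt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\alg}{\textsc{Het-WS}}
\allowdisplaybreaks

\title{Instance-Optimal Communication in Federated Best Arm\\ Identification with Heterogeneous Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best arm identification in the federated model of Chen, Karthik, Tan and Chee, where each client holds a subset of the arms and the value of an arm is the average of its local means. We determine, instance by instance and with the exact leading constant, how many messages the clients must upload if the expected stopping time is to stay within a factor $\alpha$ of the centralised benchmark. The answer is an integral, over scales of accuracy, of the size of the smallest {\em witness}: a set of clients whose reports show that it is still too early to stop. We treat both algorithms in which the server chooses who speaks and {\em event-triggered} algorithms, in which clients speak when they wish and silence carries information. For the first class, our lower bound holds at every instance. For the second, it holds at most instances near any given one, and we show that it cannot hold at all of them. The optimal costs of the two classes can differ by a factor equal to the number of clients. We propose an algorithm that attains both bounds for every $\alpha>1$. Unlike the stopping time, the communication cost is governed by the near-tie that is {\em cheapest} to watch, so adding a near-tie to an instance can reduce it.
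\end{abstract}

\section{Introduction}

In fixed-confidence best arm identification, a learner samples a multi-armed bandit until it can name the best arm with error probability at most $\delta$. The time this takes is governed by an instance-dependent constant, which one algorithm attains on all instances \cite{garivier}. When the samples are spread over several clients, communication is a second resource. In this paper, we identify the instance-dependent constant that governs it.

\subsection{Problem Setup and Objective}

We work in the model of Chen {\em et al.}~\cite{chen}. There are $K$ arms, $M$ clients and a server. Client $m$ samples the arms of a subset $S_m\subseteq[K]$. The same arm may have different means at different clients, and its value is the average of these means. The server must find the arm of largest value in every $S_m$.

Chen {\em et al.} prove a lower bound $c^*(v)\log(1/(4\delta))$ on the expected stopping time at an instance $v$. Their algorithm comes within a factor $2(1+\lambda)$ of it as $\delta\to0$, with all clients reporting at the times $\lceil(1+\lambda)^r\rceil$. Their converse on communication concerns schedules that are fixed in advance, and they ask for a bound in terms of the factor $\alpha$ lost in stopping time \cite[Remark 1]{chen}.

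Our objective is the full trade-off between time and communication. We allow an algorithm to choose adaptively both {\em when} communication occurs and {\em which} clients take part, and we charge one unit for each upload. The choice of clients is where the overlap pattern $(S_m)_{m\in[M]}$ matters. A count of rounds does not see it.

\subsection{Motivating Examples}\label{sec:examples}

If the hardness of the instance were known, each client could sample for a long time and then upload a bounded number of times. The remaining communication serves to confirm, again and again, that the server should keep waiting. One unresolved near-tie is enough to justify waiting, so the question is how few clients can vouch for one. In the examples below, ``nearly tied'' means differing by order $\Delta\to0$, all other differences are of constant order, and $R$ is the number of confirmations needed. The stated costs are the leading terms given by our results.

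\textbf{Full overlap:} Every client holds every arm, and the two best arms are nearly tied. The cost is $MR$ if the server polls the clients. It is $(M-1)R$ if clients may speak on their own initiative, since one client can listen to the others and object only when the tie breaks. Two clients cannot both do this.

\textbf{Ring:} Let $K=M\geq3$ and $S_m=\{m,m+1\}$ modulo $M$, with the two arms of some client nearly tied. The two costs are $3R$ and $2R$, however long the ring is.

\textbf{Hub:} Client $1$ holds arms $1,\dots,M$, which are all nearly tied. Client $m\ge2$ holds arm $m$ and a much worse private arm. Polling costs $MR$. Event-triggering costs only $R$: client $1$ reports, and every other client silently checks its shared arm against arm $1$. If the private arm of client $2$ is raised so that it joins the near-tie, the cost of polling {\em falls} from $MR$ to $2R$.

\subsection{Contributions}

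Let $h(x)=\alpha(\log(1/\delta)+\log(1+x))$.
\begin{itemize}[leftmargin=*]
\item We introduce the {\em witness number} $w(\sigma_x(v))$ of an instance $v$ at accuracy $e^{-x/2}$, in a polled and an event-triggered version, and describe both combinatorially (Proposition~\ref{prop:simple}). We show that the optimal expected number of uploads is, to first order,
\[
W(v)=\int_0^\infty\frac{w(\sigma_x(v))}{\log h(x)}\,\mathrm dx .
\]
\item We prove the converse (Theorem~\ref{thm:converse}) with messages of unlimited length and a free downlink. The main difficulty is the event-triggered case. There, the usual change of measure fails, because a client that has not spoken may still have influenced the server through every sample it has drawn. We resample the means of the silent clients independently, and show by a density argument that this produces an easy instance on which they all remain silent.
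\item We design \underline{Het}erogeneous \underline{W}itness-and-\underline{S}top (\alg), which attains $W(v)$ in both models, on all instances simultaneously, with $\alpha$ arbitrarily close to $1$ (Theorem~\ref{thm:upper}).
\item As a by-product, the optimal number of {\em rounds} of a polled algorithm is, to first order, $\log c^*(v)/\log h(\log c^*(v))$. This gives the dependence on $\alpha$ sought in \cite{chen}, for adaptive schedules.
\end{itemize}

\subsection{Related Works}

\textbf{Federated bandits:} The closest work is \cite{chen}. Mitra {\em et al.}~\cite{mitra} treat disjoint sets of arms, and Reddy {\em et al.}~\cite{reddy} charge for uploads when all clients hold all arms. R\'eda {\em et al.}~\cite{reda} study weighted averages of local means, and use $O(\log(1/\Delta))$ rounds with full participation, where $\Delta$ is the smallest gap. Wang {\em et al.}~\cite{wang} give event-triggered algorithms for clients that face a common bandit. We are not aware of an earlier characterisation of the number of uploads in terms of the instance and the overlap pattern, or of a matching converse for event-triggered algorithms in this model.

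\textbf{Collaborative and batched bandits:} Rounds are the measure of communication in \cite{hillel,tao}. Jin {\em et al.}~\cite{jin} show that three batches suffice in expectation when $\delta\to0$ at a fixed instance. Tuynman and Degenne~\cite{tuynman}, extending \cite{tao}, prove an instance-dependent lower bound on the number of batches. For hardness $T^*$ and comparable gaps, it has order $\log T^*/\log(\alpha\log(1/\delta)\log T^*)$, and their algorithm uses $O(\log T^*)$ batches. We take from \cite{tao,tuynman} the idea of comparing an instance with easier ones at every scale. Estimating the optimal allocation and then testing in one long batch is as in \cite{jin,tuynman}, and goes back to Track-and-Stop \cite{garivier}.

\textbf{Distributed monitoring and silence:} Certifying a global condition through local constraints, with nodes silent while these hold, is the safe-zone method of \cite{sharfman,keren}. Our event-triggered algorithm applies it to the condition that the instance is hard. Goren and Moses~\cite{goren} study the information carried by silence in synchronous systems. Our converse starts from the rectangle property of communication protocols \cite{kn}.

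\section{Notations and Preliminaries}\label{sec:prelim}

We assume that $|S_m|\ge2$ for all $m$, and that each arm $i$ has a non-empty set of {\em holders} $H_i\coloneqq\{m:i\in S_m\}$. Put $M_i\coloneqq|H_i|$. An instance is a vector $v=(v_1,\dots,v_M)$ in $V\coloneqq\prod_mV_m$, where $V_m\coloneqq\mathbb R^{S_m}$. We write $d$ for the dimension of $V$ and $\|\cdot\|$ for the Euclidean norm. The value of arm $i$ is $\mu_i(v)\coloneqq M_i^{-1}\sum_{m\in H_i}v_{i,m}$, so that $|\mu_i(v)|\le\|v\|$.

Let $\Delta(v)$ be the minimum over $m$ of the difference between the two largest values in $S_m$, and let $\mathcal P\coloneqq\{v:\Delta(v)>0\}$. For $v\in\mathcal P$, let $a_m^*(v)$ be the best arm in $S_m$, let $a^*(v)\coloneqq(a^*_m(v))_m$, and let $\mathcal C(v)$ be the set of pairs $(a_m^*(v),j)$ with $m\in[M]$ and $j\in S_m\setminus\{a_m^*(v)\}$.

At each time $t\in\mathbb N$, every client $m$ pulls one arm $i\in S_m$ and observes $X_{i,m}(t)\sim\mathcal N(v_{i,m},1)$. All these variables are independent. Some clients then upload a message of arbitrary length. Finally, the server sends arbitrary messages to the clients, and may stop and output $\hat a$. A client acts on its own observations and the messages it has received. The server acts on the contents, senders and times of the uploads. All rules are measurable and may use private or shared random seeds.

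We call such an algorithm {\em event-triggered}. It is {\em polled} if the set of clients that upload at each time is chosen by the server. The algorithms in \cite{chen} are polled. Let $\tau$ be the stopping time, $N$ the total number of uploads, and $\mathfrak r$ the number of rounds, i.e., of times at which some upload occurs. An algorithm is $\delta$-PAC if $\PP_v(\tau<\infty)=1$ and $\PP_v(\hat a\ne a^*(v))\le\delta$ for all $v\in\mathcal P$.

Let $\Gamma$ be the set of $\omega\in[0,1]^d$ with $\sum_{i\in S_m}\omega_{i,m}=1$ for every $m$. Define
\begin{equation}\label{eq:cstar}
c^*(v)^{-1}\coloneqq\max_{\omega\in\Gamma}\min_{(i,j)\in\mathcal C(v)}\frac{(\mu_i(v)-\mu_j(v))^2}{2\var_{ij}(\omega)},\qquad
\var_{ij}(\omega)\coloneqq\sum_{l\in\{i,j\}}\sum_{m\in H_l}\frac1{M_l^2\,\omega_{l,m}} .
\end{equation}
Every $\delta$-PAC algorithm has $\E_v[\tau]\ge c^*(v)\log(1/(4\delta))$ \cite[Proposition 3.1 and Appendix A]{chen}. Since $\var_{ij}\ge2/M$ on $\Gamma$, and $\var_{ij}\le2K$ at the uniform allocation,
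\begin{equation}\label{eq:cdelta}
\frac4{M\Delta(v)^2}\le c^*(v)\le\frac{4K}{\Delta(v)^2}.
\end{equation}

\begin{definition}[efficient algorithm]
Let $c(v)\coloneqq\max\{1,c^*(v)\}$, $x^*(v)\coloneqq\log c(v)$, and $h(x)\coloneqq\alpha(\log(1/\delta)+\log(1+x))$. An algorithm is {\em $(\alpha,\delta)$-efficient} if it is $\delta$-PAC and
\[
\E_v[\tau]\le c(v)\,h(x^*(v))\qquad\forall\,v\in\mathcal P .
\]
\end{definition}

This is the notion of almost-optimality in \cite[Definition 3.6]{chen}, with two changes that are needed for the class to be non-empty. We replace $c^*$ by $c$ because $\tau\ge1$. We add an iterated logarithm because, already for two arms and fixed $\delta<1/2$, the ratio $\E_v[\tau]/(c^*(v)\log\log c^*(v))$ has a positive limit superior as the gap vanishes \cite{farrell}.

Throughout, $\varepsilon\in(0,1)$ is a tolerance. The constants $C$ and $\delta_0$ depend only on $\varepsilon$ and the overlap pattern, and never on $v$, $\alpha$, $\delta$ or the algorithm. The value of $C$ may change between occurrences. We always take $\alpha\ge1$ and $\delta\le\delta_0\le e^{-e}$, so that $\log h\ge1$.

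\section{Lower Bound: Converse}

We first define witnesses and the constant $W(v)$. We then reduce the definition to a finite combinatorial condition, and state the converse.

\subsection{Witnesses}

A {\em ranking} $\sigma$ is an ordered partition of $[K]$ into {\em blocks}. Let $T_m(\sigma)$ be the intersection of $S_m$ with the highest block that meets $S_m$. We call $\sigma$ {\em tied} if $|T_m(\sigma)|\ge2$ for some $m$.

For $v\in V$ and $\rho>0$, let $\sigma[v,\rho]$ be the ranking obtained by sorting the arms by value, and cutting wherever two consecutive values differ by more than $\rho$. Then
\begin{equation}\label{eq:tied}
\Delta(v)\le\rho\ \implies\ \sigma[v,\rho]\text{ is tied}\ \implies\ \Delta(v)\le K\rho .
\end{equation}
We put $\sigma_x(v)\coloneqq\sigma[v,e^{-x/2}]$. This is roughly the ranking that can be seen at time $e^x$.

Fix a tied $\sigma$, and let $U_\sigma$ be the subspace of all $u\in V$ for which $\mu_i(u)$ is constant on each block. Let $\Delta_\sigma(u)$ be the minimum, over $m$ with $|T_m(\sigma)|\ge2$, of the difference between the two largest of the numbers $\mu_i(u)$, $i\in T_m(\sigma)$. The function $\Delta_\sigma$ is $2$-Lipschitz, positively homogeneous, and invariant under translation by $U_\sigma$.

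For a set $P\subseteq[M]$ of speaking clients, define
\begin{align*}
E^{\poll}_{\sigma,P}&\coloneqq\{u\in V:u_m=0\ \ \forall\,m\in P\},\\
F_{\sigma,P}&\coloneqq U_\sigma\cap E^{\poll}_{\sigma,P},\\
E^{\evt}_{\sigma,P}&\coloneqq\textstyle\prod_{m=1}^M\{g_m:g\in F_{\sigma,P}\}.
\end{align*}
The space $E^\poll_{\sigma,P}$ consists of the perturbations that the speakers cannot see. Those in $F_{\sigma,P}$ also preserve all ties. Those in $E^\evt_{\sigma,P}$ appear to each client separately to belong to $F_{\sigma,P}$. Below, $\bullet$ stands for either $\poll$ or $\evt$. In both cases, $E^\bullet_{\sigma,P}$ contains $F_{\sigma,P}$ and is a product of subspaces of the $V_m$.

\begin{definition}[witness]
A set $P\subseteq[M]$ is a {\em $\bullet$-witness} for a tied ranking $\sigma$ if $\Delta_\sigma$ vanishes on $E^\bullet_{\sigma,P}$. The {\em witness number} $w^\bullet(\sigma)$ is the smallest size of a $\bullet$-witness. It is $0$ if $\sigma$ is not tied. For $v\in\mathcal P$, let
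\begin{equation}\label{eq:W}
W^\bullet(v)\coloneqq\int_0^\infty\frac{w^\bullet(\sigma_x(v))}{\log h(x)}\,\mathrm dx,\qquad
R(v)\coloneqq\int_0^\infty\frac{\mathbf 1\{\sigma_x(v)\text{ is tied}\}}{\log h(x)}\,\mathrm dx .
\end{equation}
\end{definition}

The set $[M]$ is always a witness, so $W^\bullet\le MR$. The ranking $\sigma_x(v)$ changes at most $K-1$ times as $x$ grows. By \eqref{eq:cdelta} and \eqref{eq:tied}, $R(v)$ is within $C$ of $\int_0^{x^*}\mathrm dx/\log h(x)$, where $x^*=x^*(v)$. Moreover, $h(x)\ge h(x^*)/2$ for $x\ge\sqrt{x^*}$, and $h(x^*)\le(1+\log(1+x^*))h(0)$. Splitting the integral at $\sqrt{x^*}$ therefore gives
\begin{equation}\label{eq:R}
(1-\varepsilon)R(v)-C\le\frac{\log c(v)}{\log h(\log c(v))}\le R(v)+C .
\end{equation}

\subsection{A Simplification}

Given $P$, call the clients outside $P$ {\em silent}, and divide each block of $\sigma$ into {\em cells} as follows. An arm with two or more silent holders is a cell by itself. If the block contains an arm with no silent holder, its remaining arms form one cell. Otherwise, its remaining arms are grouped into cells according to their unique silent holder.

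\begin{proposition}\label{prop:simple}
Let $\sigma$ be tied, and write $T_m=T_m(\sigma)$.
\begin{enumerate}[label=(\alph*)]
\item $w^\poll(\sigma)=\min\big\{\,|\bigcup_{i\in T_m}H_i|\ :\ |T_m|\ge2\big\}$.
\item $P$ is an $\evt$-witness if and only if, for every linear order of the cells, there is a client $m$ such that the highest cell meeting $T_m$ contains at least two arms of $T_m$.
\item $w^\evt(\sigma)\le w^\poll(\sigma)-1$, and $w^\evt(\sigma)=0$ if and only if $w^\poll(\sigma)=1$.
\end{enumerate}
\end{proposition}

This gives the constants in Section~\ref{sec:examples}. All cells are singletons under full overlap if two clients are silent, and in the ring if at most one client speaks. In the hub, the choice $P=\{1\}$ makes arms $1,\dots,M$ a single cell.

An $\evt$-witness need not certify any particular tie. Suppose that client $1$ holds four nearly tied arms, client $2$ holds two of them, and client $3$ holds the other two. Let clients $2$ and $3$ also hold much better private arms. Then $\{1\}$ is an $\evt$-witness, because client $1$ faces a near-tie whichever pair is ahead.

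\subsection{Lower Bound on the Expected Number of Uploads}

For $v\in\mathcal P$, let
\[
B(v)\coloneqq\Big\{v+u:\ \|u\|\le1,\ \ |\mu_i(u)-\mu_j(u)|\le\tfrac12|\mu_i(v)-\mu_j(v)|\ \ \forall\,i,j\Big\}.
\]
These instances order the arms as $v$ does, and have the same gaps up to a factor of $2$. In particular, $B(v)\subseteq\mathcal P$. Let $\nu_v$ be the uniform distribution on the convex set $B(v)$ within its affine hull.

\begin{theorem}\label{thm:converse}
For every $\varepsilon\in(0,1)$ there exist $C$ and $\delta_0$ such that the following hold for all $\delta\le\delta_0$, $\alpha\ge1$ and $v\in\mathcal P$.
\begin{enumerate}[label=(\alph*)]
\item Every $(\alpha,\delta)$-efficient polled algorithm satisfies
\[
\E_v[N]\ge(1-\varepsilon)W^\poll(v)-C,\qquad\E_v[\mathfrak r]\ge(1-\varepsilon)R(v)-C .
\]
\item Every $(\alpha,\delta)$-efficient event-triggered algorithm satisfies
\[
\E_{v'}[N]\ge(1-\varepsilon)W^\evt(v')-C
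\]
for all $v'\in B(v)$ outside a set of $\nu_v$-measure at most $\varepsilon$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:converse}, shows that the clients who speak between the times $e^x$ and $Ch(x)e^x$ must, with high probability, form a witness for $\sigma_x(v)$. The theorem allows $\delta$ to stay fixed while the instance becomes arbitrarily hard.

\section{The Heterogeneous Witness-and-Stop (\alg) Algorithm}

The algorithm takes $\varepsilon$, $\alpha$, $\delta$ and the model $\bullet$ as inputs, and runs in phases $k=0,1,\dots$. Let $\gamma\coloneqq\varepsilon/(32M)$, $J\coloneqq\lceil32M/\varepsilon\rceil$ and $\theta\coloneqq\varepsilon/8$, and set
\[
h_k\coloneqq h(k),\qquad r_k\coloneqq h_k^\gamma,\qquad n_0\coloneqq1,\qquad n_{k+1}\coloneqq\lceil n_kh_k^{1-7\gamma}\rceil,\qquad\rho_k\coloneqq r_k^2/\sqrt{n_k}.
\]

\paragraph{Sampling strategy at each client:} Phase $k$ begins with $Kn_k$ time steps in which every client pulls each of its arms $n_k$ times. Let $\hat v^k\in V$ be the vector of empirical means of these fresh samples. Spare pulls, and pulls made while messages are being exchanged, are discarded.

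\paragraph{Communication strategy:} In a {\em census}, every client $m$ uploads $\hat v^k_m$, and the server stores $\sigma\coloneqq\sigma[\hat v^k,\rho_k]$. If $\sigma$ is tied, the server also stores a smallest $\bullet$-witness $P$ for $\sigma$, and announces both.

In a {\em watch}, only the clients in $P$ upload their means. The server computes the point $z\in U_\sigma$ that minimises $\sum_{m\in P}\|z_m-\hat v^k_m\|^2$, taking the minimiser of least norm. Write $E^\bullet_{\sigma,P}=\prod_mE_m$. The watch {\em passes} if
\begin{equation}\label{eq:watch}
\dist(\hat v^k_m-z_m,E_m)\le\rho_k\qquad\forall\,m\in[M].
\end{equation}
The server checks \eqref{eq:watch} for $m\in P$. In the polled model nothing more is needed, since $E_m=V_m$ for $m\notin P$. In the event-triggered model the server broadcasts $z$, and a client $m\notin P$ uploads an alarm if its own inequality fails.

\paragraph{Stopping and recommendation rules at the server:} If a census returns a ranking that is not tied, then $\Delta(\hat v^k)>\rho_k$ by \eqref{eq:tied}, and a {\em verification} follows. Let $\omega$ attain the maximum in \eqref{eq:cstar} for $\hat v^k$; its entries are necessarily positive. Put $\ell_k\coloneqq(1-\theta)h_kc^*(\hat v^k)$. Client $m$ pulls arm $i$ afresh $n'_{i,m}\coloneqq\lceil\ell_k\omega_{i,m}\rceil$ times, and uploads the resulting means $\tilde v^k_m$. The server stops and outputs $a^*(\hat v^k)$ if
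\begin{equation}\label{eq:stop}
\frac{\mu_i(\tilde v^k)-\mu_j(\tilde v^k)}{\sqrt{\var_{ij}(n')}}\ge\sqrt{2(1-2\theta)h_k}\qquad\forall\,(i,j)\in\mathcal C(\hat v^k).
\end{equation}

\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Each client $m$ samples its arms and computes $\hat v^k_m$.
\IF{$J$ does not divide $k$ and the stored ranking is tied}
\STATE Hold a watch. If it passes, go to phase $k+1$.
\ENDIF
\STATE Hold a census.
\IF{the new ranking is not tied}
\STATE Run a verification. If \eqref{eq:stop} holds, stop and output $a^*(\hat v^k)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The census in every $J$th phase protects the expected stopping time. A watch checks ties but not the order of the blocks. After a rare error in that order, the algorithm might otherwise keep watching a tie that has no bearing on the answer.
\end{remark}

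\section{Results on the Performance of \alg}

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there exist $C$ and $\delta_0$ such that the following holds for all $\delta\le\delta_0$, $\alpha\ge1+\varepsilon$ and $\bullet\in\{\poll,\evt\}$. The algorithm {\rm\alg} is $(\alpha,\delta)$-efficient, and for every $v\in\mathcal P$,
\[
\E_v[N]\le W^\bullet(v)+\varepsilon R(v)+C,\qquad\E_v[\mathfrak r]\le(1+\varepsilon)R(v)+C .
\]
\end{theorem}

By Proposition~\ref{prop:simple}, we always have $W^\poll\ge R$, and we have $W^\evt\ge R$ unless some client has two private arms. In these cases, Theorems~\ref{thm:converse} and~\ref{thm:upper} determine the optimal number of uploads up to a factor $1\pm\varepsilon$ and an additive constant. In the remaining case, they determine it up to $(M+1)\varepsilon R+C$. The same algorithm is optimal in rounds among polled algorithms, so to first order there is no conflict between the two measures.

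The next result shows that the exceptional set in Theorem~\ref{thm:converse}(b) cannot be removed. Silence can be reserved to mean that the data agree with one prescribed instance.

\begin{proposition}\label{prop:tuned}
Under the conditions of Theorem~\ref{thm:upper}, for every $v^\circ\in\mathcal P$ there is an $(\alpha,\delta)$-efficient event-triggered algorithm with $\E_{v^\circ}[N]\le\varepsilon R(v^\circ)+C$.
\end{proposition}

\section{Concluding Remarks and Future Work}

We characterised the uplink cost of federated best arm identification, with and without event-triggering. The slack $\alpha$ in the stopping time determines how often the server must be told to keep waiting, and the witness number determines how many clients must tell it.

Our bounds are for a fixed overlap pattern, and are informative when $R(v)$ is large. We have not optimised $C$ and $\delta_0$, and in Theorem~\ref{thm:converse}(b) they come from a compactness argument. Future work includes making them explicit in $K$ and $M$, finding the lower-order cost when $w^\evt=0$, and counting bits and downlink messages.

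\begin{thebibliography}{99}
\bibitem{garivier} A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in {\em Proc. COLT}, 2016.
\bibitem{chen} Z.~Chen, P.~N. Karthik, V.~Y.~F. Tan, and Y.~M. Chee, ``Federated best arm identification with heterogeneous clients,'' arXiv:2210.07780, 2022.
\bibitem{mitra} A.~Mitra, H.~Hassani, and G.~Pappas, ``Exploiting heterogeneity in robust federated best-arm identification,'' arXiv:2109.05700, 2021.
\bibitem{reddy} K.~S. Reddy, P.~N. Karthik, and V.~Y.~F. Tan, ``Almost cost-free communication in federated best arm identification,'' arXiv:2208.09215, 2022.
\bibitem{reda} C.~R\'eda, S.~Vakili, and E.~Kaufmann, ``Near-optimal collaborative learning in bandits,'' in {\em Proc. NeurIPS}, 2022.
\bibitem{wang} Z.~Wang, C.~Li, C.~Song, L.~Wang, Q.~Gu, and H.~Wang, ``Pure exploration in asynchronous federated bandits,'' in {\em Proc. UAI}, 2024.
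\bibitem{hillel} E.~Hillel, Z.~Karnin, T.~Koren, R.~Lempel, and O.~Somekh, ``Distributed exploration in multi-armed bandits,'' in {\em Proc. NIPS}, 2013.
\bibitem{tao} C.~Tao, Q.~Zhang, and Y.~Zhou, ``Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits,'' in {\em Proc. FOCS}, 2019.
\bibitem{jin} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao, and P.~Xu, ``Optimal batched best arm identification,'' in {\em Proc. NeurIPS}, 2024.
\bibitem{tuynman} A.~Tuynman and R.~Degenne, ``The batch complexity of bandit pure exploration,'' arXiv:2502.01425, 2025.
\bibitem{sharfman} I.~Sharfman, A.~Schuster, and D.~Keren, ``A geometric approach to monitoring threshold functions over distributed data streams,'' in {\em Proc. SIGMOD}, 2006.
\bibitem{keren} D.~Keren, G.~Sagy, A.~Abboud, D.~Ben-David, A.~Schuster, I.~Sharfman, and A.~Deligiannakis, ``Geometric monitoring of heterogeneous streams,'' {\em IEEE Trans. Knowl. Data Eng.}, 2014.
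\bibitem{goren} G.~Goren and Y.~Moses, ``Silence,'' {\em J. ACM}, vol.~67, 2020.
\bibitem{kn} E.~Kushilevitz and N.~Nisan, {\em Communication Complexity}. Cambridge University Press, 1997.
\bibitem{farrell} R.~H. Farrell, ``Asymptotic behavior of expected sample size in certain one sided tests,'' {\em Ann. Math. Statist.}, vol.~35, pp.~36--72, 1964.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:simple}}

\begin{proof}
(a) Suppose that $P\supseteq\bigcup_{i\in T_m}H_i$ for some $m$ with $|T_m|\ge2$. Then every $u\in E^\poll_{\sigma,P}$ has $\mu_i(u)=0$ on $T_m$, so $P$ is a witness. Otherwise, each $T_m$ of size at least two contains an arm with a silent holder. Choose $u\in E^\poll_{\sigma,P}$ with $\mu_i(u)=i$ for every arm $i$ that has a silent holder. The other arms have value $0$, so $\Delta_\sigma(u)\ge1$.

(b) The constraints defining $F_{\sigma,P}$ act on each block separately. For $g\in F_{\sigma,P}$, let $\vartheta$ be the common value of $\mu_i(g)$ on a given block. It is $0$ if the block has an arm with no silent holder, and is unrestricted otherwise. If $m$ is the only silent holder of $i$, then $g_{i,m}=M_i\vartheta$. If $i$ has another silent holder, then $g_{i,m}$ can be changed freely, with the other holder compensating and no other coordinate of $g_m$ affected.

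In $E^\evt_{\sigma,P}$, each client makes these choices, including that of $\vartheta$, on its own. Hence, as $u$ ranges over $E^\evt_{\sigma,P}$, the vector $(\mu_i(u))_i$ ranges over all vectors that are constant on cells and zero on arms with no silent holder. The last restriction does not affect the values taken by $\Delta_\sigma$, which is unchanged when a constant is added to a block. By continuity, $\Delta_\sigma$ vanishes on all these vectors if and only if it vanishes whenever the cells have distinct values. This is the stated condition.

(c) Remove one client from a minimising union in (a), and let $P$ be what remains. The corresponding $T_m$ then lies in one cell, so $P$ is an $\evt$-witness. This proves the inequality and one direction of the equivalence.

For the other direction, suppose that $P=\emptyset$ is an $\evt$-witness. Every shared arm is then a cell by itself. Apply (b) to an order that puts these cells highest. We obtain a set $T_m$ that consists of two or more private arms of $m$, and so $w^\poll(\sigma)=1$.
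\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We regard a run as a function of the seeds and of the full table $(X_{i,m}(n))_{i,m,n}$, including the entries that are never observed. For real $t\ge1$ and $P\subseteq[M]$, let $\mathcal G_{t,P}$ be the sigma-algebra generated by the seeds, the entries with $n\le t$, and all entries of the clients in $P$.

Suppose that $z_m=0$ for all $m\in P$. On $\mathcal G_{t,P}$, the density of $\PP_{v+z}$ with respect to $\PP_v$ is
\begin{equation}\label{eq:density}
\exp\Big(\Big\langle z,\sum_{n\le t}(X(n)-v)\Big\rangle-\lfloor t\rfloor\|z\|^2/2\Big).
\end{equation}
Its second moment is $\exp(\lfloor t\rfloor\|z\|^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\PP_{v+z}(A)\le\big(e^{t\|z\|^2}\,\PP_v(A)\big)^{1/2}\qquad\forall\,A\in\mathcal G_{t,P}.
\end{equation}

Write $s=e^{-x/2}$. For $D\ge8\sqrt M$, call $x\ge0$ {\em $D$-regular} for $v$ if $s\le1/D$ and no difference $|\mu_i(v)-\mu_j(v)|$ lies in $(s/D,sD)$. The irregular $x$ are covered by at most $K^2$ intervals of length $4\log D$.

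\begin{lemma}\label{lem:regular}
Let $x$ be $D$-regular for $v$, let $\sigma=\sigma_x(v)$, and let $v'\in B(v)$. Then $\sigma_x(v')=\sigma$. If $\sigma$ is tied, the following also hold.
\begin{enumerate}[label=(\roman*)]
\item $\Delta(v')\le s$, and $\Delta(v'+su)\ge s\min\{\Delta_\sigma(u)-2/D,\,1\}$ whenever $\|u\|\le\sqrt M$.
\item If $g\in U_\sigma$ and $\|g\|\le1$, then $\nu_v$ and its translate by $sg$ are within $4d/D$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $v$, consecutive values in a block differ by at most $s$, and hence by at most $s/D$. A difference of at most $2s/D$ is also at most $s/D$, by regularity. By induction, all differences within a block are at most $s/D$. Differences between blocks exceed $s$, and so are at least $sD$.

Under $v'$, these two bounds become $2s/D$ and $sD/2$, and signs are preserved. This gives $\sigma_x(v')=\sigma$, and $\Delta(v')\le s$ if $\sigma$ is tied.

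Adding $su$ changes each difference by at most $2\sqrt Ms\le sD/4$. So the arms of $T_m(\sigma)$ stay above the other arms of $S_m$ by at least $sD/4\geq s$. If $|T_m(\sigma)|\ge2$, the arm of $T_m(\sigma)$ that maximises $\mu_i(u)$ leads the others in $T_m(\sigma)$ by at least $s\Delta_\sigma(u)-2s/D$. This proves (i).

For (ii), let $B_0=B(v)-v$. The vector $sg$ has norm at most $1/D$. It creates no difference within a block, and a difference of at most $2s$ between blocks. Hence $sg\in(4/D)B_0$. By convexity, $(1-4/D)B_0+sg$ lies in both $B_0$ and $B_0+sg$. Its volume relative to $B_0$ is at least $1-4d/D$.
\end{proof}

The next lemma is the key to the event-triggered case. Suppose that the clients accept, by separate local tests, a positive fraction of the tie-preserving perturbations. If $P$ is not a witness, then they must also accept perturbations that break every relevant tie at once.

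\begin{lemma}\label{lem:rectangle}
Let $\sigma$ be tied, and suppose that $P$ is not an $\evt$-witness. Let $g,g^1,\dots,g^M$ be independent and uniform on the unit ball of $F=F_{\sigma,P}$, and let $\bar g\coloneqq(g^1_1,\dots,g^M_M)$. For every $\eta_1>0$ there exists $\kappa\in(0,1)$ such that, for all measurable $f_m:V_m\to[0,1]$,
\[
\E\Big[\prod_mf_m(g_m)\Big]\ge\eta_1\quad\implies\quad\E\Big[\mathbf 1\{\Delta_\sigma(\bar g)\ge\kappa\}\prod_mf_m(\bar g_m)\Big]\ge\kappa .
\]
\end{lemma}

\begin{proof}
Note that $F\ne\{0\}$, since $P$ is not a witness. Put $\psi(g)=\prod_mf_m(g_m)$. Then $f_m(\bar g_m)\ge\psi(g^m)$ for each $m$. If the lemma is false, there are thus functions $\psi_n$ from the unit ball of $F$ to $[0,1]$ with
\[
\E[\psi_n(g)]\ge\eta_1,\qquad\E\Big[\mathbf 1\{\Delta_\sigma(\bar g)\ge1/n\}\prod_m\psi_n(g^m)\Big]<\frac1n .
\]
Pass to a subsequence that converges weakly in $L^2$ to some $\psi_\infty$. Then $0\le\psi_\infty\le1$ and $\E[\psi_\infty(g)]\ge\eta_1$. The tensor powers $\psi_n^{\otimes M}$ converge weakly to $\psi_\infty^{\otimes M}$, because they are bounded and product functions span a dense subspace. Hence $\E[\mathbf 1\{\Delta_\sigma(\bar g)\ge\kappa\}\prod_m\psi_\infty(g^m)]=0$ for every $\kappa>0$.

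Let $Z=\{\psi_\infty>0\}$ and $\Omega=\{(g^1,\dots,g^M)\in F^M:\Delta_\sigma(\bar g)>0\}$. We have shown that $Z$ has positive measure and that $Z^M\cap\Omega$ is null.

The set $\Omega$ is open. It is non-empty, because $(g^1,\dots,g^M)\mapsto\bar g$ maps $F^M$ onto $E^\evt_{\sigma,P}$. It is invariant under positive scaling. It is also invariant under translation by $(g^0,\dots,g^0)$ for $g^0\in F$, since this adds $g^0\in U_\sigma$ to $\bar g$. Therefore $\Omega$ occupies the same positive fraction of every ball of $F^M$ centred at a point $(g^0,\dots,g^0)$.

Now take $g^0$ to be a Lebesgue density point of $Z$. Then $(g^0,\dots,g^0)$ is a density point of $Z^M$, so $Z^M\cap\Omega$ has positive measure. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:silent}
For every $\eta\in(0,1)$ there exist $D\ge8\sqrt M$ and $a\ge1$, depending only on $\eta$ and the overlap pattern, with the following property. Consider an $(\alpha,\delta)$-efficient algorithm, and let $x$ be $D$-regular for $v$ with $\sigma=\sigma_x(v)$ tied. Put $t=e^x$, $t'=e^ah(x)t$, and
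\[
A_P\coloneqq\{\tau>t',\text{ and no client outside $P$ uploads during }(t,t']\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If the algorithm is polled and $P$ is not a $\poll$-witness for $\sigma$, then $\PP_v(A_P)\le\eta$.
\item If $P$ is not an $\evt$-witness for $\sigma$, then $\int\PP_{v'}(A_P)\,\nu_v(\mathrm dv')\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many pairs $(\sigma,P)$, and the argument below works for all sufficiently large $D$ and $a$. We may therefore fix the pair.

\medskip\noindent\textbf{Step 1: Easy instances stop early.} Let $\kappa\in(0,1)$ and $D\ge4/\kappa$. Suppose that $v'\in B(v)$, $\|u\|\le\sqrt M$ and $\Delta_\sigma(u)\ge\kappa$. Lemma~\ref{lem:regular}(i) and \eqref{eq:cdelta} give $c(v'+su)\le16Kt/\kappa^2$. Also, $h(x+y)\le(1+y)h(x)$ for $y\ge0$. By efficiency and Markov's inequality,
\begin{equation}\label{eq:easy}
\PP_{v'+su}(A_P)\le\PP_{v'+su}(\tau>t')\le C_\kappa e^{-a},
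\end{equation}
where $C_\kappa$ depends only on $\kappa$ and $K$. In each step below, $\kappa$ is chosen before $D$ and $a$.

\medskip\noindent\textbf{Step 2: The muted run.} Consider the run in which all uploads by clients outside $P$ after time $t$ are deleted. In this {\em muted run}, the actions of the server, including all its messages, are $\mathcal G_{t,P}$-measurable. The muted run and the true run agree until the first deleted upload. So $A_P$ occurs if and only if, in the muted run, the server has not stopped by time $t'$ and no client outside $P$ attempts an upload during $(t,t']$.

\medskip\noindent\textbf{Step 3: Proof of (a).} For a polled algorithm, the attempts are chosen by the server. Hence $A_P\in\mathcal G_{t,P}$. Choose a unit vector $u\in E^\poll_{\sigma,P}$ and $\kappa\in(0,1)$ with $\Delta_\sigma(u)\ge\kappa$. Since $t\|su\|^2=1$, \eqref{eq:cs} and \eqref{eq:easy} give
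\[
\PP_v(A_P)\le\big(e\,\PP_{v+su}(A_P)\big)^{1/2}\le(C_\kappa e^{1-a})^{1/2}.
\]
This is at most $\eta$ for large $a$.

\medskip\noindent\textbf{Step 4: A product formula.} For (b), fix $v'\in B(v)$, and put $p(u)=\PP_{v'+su}(A_P)$ for $u\in E^\poll_{\sigma,P}$. Let $I$ be the indicator that the muted run has not stopped by time $t'$.

Given $\mathcal G_{t,P}$, the behaviour of a client $m\notin P$ in the muted run depends only on its own entries after time $t$. These entries are independent across clients and of $\mathcal G_{t,P}$, and their law depends on $u$ only through $u_m$. Let $f_m(u_m)$ be the conditional probability that client $m$ attempts no upload during $(t,t']$, and let $f_m\equiv1$ for $m\in P$. The $f_m$ are $\mathcal G_{t,P}$-measurable random functions. By \eqref{eq:density},
\begin{equation}\label{eq:product}
p(u)=\E_{v'}\Big[\Lambda_u\,I\prod_mf_m(u_m)\Big],\qquad\Lambda_u=\exp\big(\langle u,Y\rangle-\chi\|u\|^2/2\big).
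\end{equation}
Here $\chi=\lfloor t\rfloor/t\le1$, and $Y=s\sum_{n\le t}(X(n)-v')$ has independent $\mathcal N(0,\chi)$ coordinates under $\PP_{v'}$.

\medskip\noindent\textbf{Step 5: Proof of (b).} Let $g$ and $\bar g$ be as in Lemma~\ref{lem:rectangle}. We claim that $\E_g[p(g)]<\eta/2$. Suppose not.

Choose $b$, depending only on $\eta$ and $d$, so that $(e\,\PP_{v'}(\|Y\|>b))^{1/2}\le\eta/4$. By \eqref{eq:cs}, the event $\{\|Y\|>b\}$ contributes at most $\eta/4$ to $p(g)$ in \eqref{eq:product}. Outside it, $\Lambda_g\le e^b$. Setting $\eta_1=\eta e^{-b}/8$, we get
\[
\E_{v'}\Big[\mathbf 1\{\|Y\|\le b\}\,I\ \E_g\prod_mf_m(g_m)\Big]\ge2\eta_1 .
\]
The integrand lies in $[0,1]$. So, with probability at least $\eta_1$, we have $\|Y\|\le b$, $I=1$ and $\E_g\prod_mf_m(g_m)\ge\eta_1$.

On this event, Lemma~\ref{lem:rectangle} applies with a constant $\kappa$ determined by $\eta_1$. Also $\Lambda_{\bar g}\ge e^{-b\sqrt M-M/2}$, since $\|\bar g\|\le\sqrt M$. Using \eqref{eq:product} again,
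\[
\E_{\bar g}\big[\mathbf 1\{\Delta_\sigma(\bar g)\ge\kappa\}\,p(\bar g)\big]\ge\eta_1\,\kappa\,e^{-b\sqrt M-M/2}.
\]
By \eqref{eq:easy}, the left-hand side is at most $C_\kappa e^{-a}$. This is a contradiction for large $a$, uniformly in $v'$, and the claim follows.

Finally, take $D\ge8d/\eta$. Lemma~\ref{lem:regular}(ii) gives
\[
\int\PP_{v'}(A_P)\,\nu_v(\mathrm dv')\le\frac{4d}D+\int\E_g\big[\PP_{v'+sg}(A_P)\big]\,\nu_v(\mathrm dv')\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $D$ and $a$ from Lemma~\ref{lem:silent} with $\eta=2^{-M}\varepsilon^2/4$. Let $y_0=0$, $y_{k+1}=y_k+\log h(y_k)+a$, and $t_k=e^{y_k}$. Call $k$ {\em usable} if every $x\in[y_k,y_{k+1}]$ is $D$-regular for $v$ and has $\sigma_x(v)$ tied.

The ranking is constant on any interval of regular points, and at most $C$ of the intervals $[y_k,y_{k+1}]$ contain an irregular point. For small $\delta_0$,
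\[
\int_{y_k}^{y_{k+1}}\frac{\mathrm dx}{\log h(x)}\le1+\frac a{\log h(0)}\le1+\frac\varepsilon2 .
\]
Let $w_k=w^\bullet(\sigma_{y_k}(v))$ and $\Sigma=\sum_{k\text{ usable}}w_k$. It follows that
\begin{equation}\label{eq:riemann}
W^\bullet(v)\le(1+\varepsilon/2)\Sigma+C,\qquad R(v)\le(1+\varepsilon/2)\,\#\{k\text{ usable}\}+C .
\end{equation}

Fix a usable $k$ and $v'\in B(v)$. We show that the algorithm is unlikely to stop by time $t_{k+1}$. Take a client that attains $\Delta(v')$, and raise all local means of its second-best arm by a common amount in $(\Delta(v'),2\Delta(v'))$. For all but finitely many amounts, this gives $v''\in\mathcal P$ with $a^*(v'')\ne a^*(v')$. By Lemma~\ref{lem:regular}(i) at $x=y_{k+1}$, we have $t_{k+1}\|v''-v'\|^2\le4M$. The event $\{\tau\le t_{k+1},\,\hat a=a^*(v')\}$ lies in $\mathcal G_{t_{k+1},\emptyset}$ and has $\PP_{v''}$-probability at most $\delta$. By \eqref{eq:cs}, for small $\delta_0$,
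\begin{equation}\label{eq:early}
\PP_{v'}(\tau\le t_{k+1})\le\delta+e^{2M}\sqrt\delta\le\varepsilon^2/4 .
\end{equation}

Call a usable $k$ {\em deficient} if the set of clients that upload during $(t_k,t_{k+1}]$ is not a $\bullet$-witness for $\sigma_{y_k}(v)$. In that case, either $\tau\le t_{k+1}$ or $A_P$ occurs for one of at most $2^M$ non-witnesses $P$. By \eqref{eq:early} and Lemma~\ref{lem:silent}, this has probability at most $\varepsilon^2/2$. The probability is under $\PP_v$ in case (a), and under $\int\PP_{v'}\,\nu_v(\mathrm dv')$ in case (b).

Let $\Sigma'$ be the sum of $w_k$ over the deficient $k$. The time windows are disjoint, so $N\ge\Sigma-\Sigma'$. The mean of $\Sigma'$ is at most $\varepsilon^2\Sigma/2$.

In case (a), this and \eqref{eq:riemann} give the bound on $N$. A $\poll$-witness is non-empty, so every usable window that is not deficient contains a round. This gives the bound on $\mathfrak r$.

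In case (b), Markov's inequality shows that $\E_{v'}[\Sigma']\le\varepsilon\Sigma/2$ outside a set of $\nu_v$-measure at most $\varepsilon$. For such $v'$, \eqref{eq:riemann} gives $\E_{v'}[N]\ge(1-\varepsilon)W^\evt(v)-C$. Finally, $|W^\evt(v')-W^\evt(v)|\le C$, because $\sigma_x(v')=\sigma_x(v)$ at every regular $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $h_k\ge\log(1/\delta)$, we may assume that all $h_k$ and $r_k$ exceed any given constant, by decreasing $\delta_0$. We write $o(1)$ for terms that vanish as $\delta\to0$, uniformly in $v$ and $\alpha$. For small $\delta_0$ and all $k$,
\begin{equation}\label{eq:growth}
h_{k+J}\le2h_k,\qquad e\,r_{k+1}^6\le\frac{n_{k+1}}{n_k}\le2h_k^{1-7\gamma}\le h_k,\qquad r_{k+1}\rho_{k+1}\le n_k^{-1/2}\le\frac{\rho_k}2 .
\end{equation}
In particular, $n_k\ge e^k$, and $r_k\rho_k$ decreases to $0$.

Fix $v\in\mathcal P$, and let $k^*\coloneqq\min\{k:r_k\rho_k\le\Delta(v)\}$. By \eqref{eq:growth} and \eqref{eq:cdelta}, we have $k^*\le x^*(v)+C$. If $k^*\ge1$, then $n_{k^*-1}<h_{k^*-1}^{6\gamma}/\Delta(v)^2$. Hence
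\begin{equation}\label{eq:kstar}
h_{k^*}\le(1+o(1))\,h(x^*(v)),\qquad n_{k^*}\le M\,c(v)\,h_{k^*}^{1-\gamma}.
\end{equation}

All samples are fresh. We may therefore generate the run from independent standard Gaussian vectors $\xi^k,\zeta^k\in V$, $k\ge0$, by setting
\[
\hat v^k=v+\xi^k/\sqrt{n_k},\qquad\tilde v^k_{i,m}=v_{i,m}+\zeta^k_{i,m}/\sqrt{n'_{i,m}} .
\]
Call $k$ {\em good} if $\|\xi^k\|\le r_k$ and $\|\zeta^k\|\le r_k$. A Chernoff bound shows that this fails with probability at most $2^{d/2+1}e^{-r_k^2/4}$. Let $G_k$ be the event that all $j\ge0$ with $k-J<j\le k$ are good. For small $\delta_0$,
\begin{equation}\label{eq:bad}
\PP_v(G_k^c)\le(2h_k)^{-4J}\le1/J .
\end{equation}

\begin{lemma}\label{lem:verify}
If a verification is run in a good phase $k$, then $\ell_k\le(1-\theta)(1+2/r_k)^2h_kc^*(v)$, and the algorithm stops.
\end{lemma}

\begin{proof}
We have $\|\hat v^k-v\|\le\rho_k/r_k\le\Delta(\hat v^k)/r_k$. So, for every pair in $\mathcal C(\hat v^k)$, the gap under $v$ is within a factor $1\pm2/r_k$ of the gap under $\hat v^k$. Hence $\mathcal C(v)=\mathcal C(\hat v^k)$, and \eqref{eq:cstar} gives $c^*(\hat v^k)\le(1+2/r_k)^2c^*(v)$.

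Since $n'\ge\ell_k\omega$, each such pair satisfies $(\mu_i(\hat v^k)-\mu_j(\hat v^k))^2\ge2(1-\theta)h_k\var_{ij}(n')$. The noise in the left-hand side of \eqref{eq:stop} is the inner product of $\zeta^k$ with a unit vector. That side is thus at least
\[
(1-2/r_k)\sqrt{2(1-\theta)h_k}-r_k .
\]
As $\gamma<1/2$, this exceeds $\sqrt{2(1-2\theta)h_k}$ for large $h_k$.
\end{proof}

\begin{lemma}\label{lem:terminate}
If $k\ge k^*$ and $G_k$ occurs, then the algorithm stops in phase $k$ at the latest.
\end{lemma}

\begin{proof}
Suppose that phase $k$ is reached and that a watch is held. The stored ranking $\sigma$ comes from a census in a phase $j>k-J$, which is good. Under $\hat v^j$, the arm $a^*_m(v)$ is within $2r_j/\sqrt{n_j}\le\rho_j$ of the best arm of $S_m$. Hence $a_m^*(v)\in T_m(\sigma)$ for all $m$, and therefore
\[
\Delta_\sigma(v)\ge\Delta(v)\ge r_k\rho_k .
\]
If the watch passed, then $\dist(v-z,E^\bullet_{\sigma,P})\le(\sqrt M+1)\rho_k$. Since $P$ is a witness and $z\in U_\sigma$, this would give
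\[
\Delta_\sigma(v)=\Delta_\sigma(v-z)\le2(\sqrt M+1)\rho_k<r_k\rho_k,
\]
a contradiction.

So a census is held in phase $k$, whether or not there was a watch. We have $\Delta(\hat v^k)\ge(r_k-2)\rho_k>K\rho_k$. By \eqref{eq:tied}, the new ranking is not tied, and Lemma~\ref{lem:verify} applies.
\end{proof}

Call $k$ {\em calm} if $J<k<k^*$, $J$ does not divide $k$, and no difference between two values of $v$ lies in $[n_{k+1}^{-1/2},n_{k-J}^{-1/2}]$. For calm $k$, the ranking $\sigma_x(v)$ is the same for all $x\in[\log n_k,\log n_{k+1}]$; call it $\sigma^k$. Each difference lies in at most $J+2$ of these intervals. So all but $k^*/J+C$ of the phases $k<k^*$ are calm.

\begin{lemma}\label{lem:calm}
If $k$ is calm and $G_k$ occurs, then phase $k$ uses at most $w^\bullet(\sigma^k)$ uploads and at most one round.
\end{lemma}

\begin{proof}
Suppose that phase $k$ is reached. The last census before it was in a good phase $j$ with $k-J<j<k$. By calmness and \eqref{eq:growth}, each difference of values under $v$ is, in absolute value, either below $n_{k+1}^{-1/2}\le\rho_j/2$ or above $n_{j-1}^{-1/2}\ge2\rho_j$. The estimate $\hat v^j$ changes each difference by at most $2\rho_j/r_j\le\rho_j/2$. Hence the stored ranking is $\sigma=\sigma^k$. It is tied, since otherwise the algorithm would have stopped in phase $j$ by Lemma~\ref{lem:verify}. So a watch is held with $|P|=w^\bullet(\sigma^k)$, and it remains to show that it passes.

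Differences within blocks are below $n_k^{-1/2}$ under $v$. Hence $\dist(v,U_\sigma)\le C/\sqrt{n_k}$, and $\dist(\hat v^k,U_\sigma)\le Cr_k/\sqrt{n_k}$. The least-squares point is $z=Q\hat v^k$, where $Q$ is a linear map determined by $(\sigma,P)$. For $u\in U_\sigma$, the point $Qu$ lies in $U_\sigma$ and agrees with $u$ on $P$. Thus $u-Qu\in F_{\sigma,P}\subseteq E^\bullet_{\sigma,P}$. There are finitely many maps $Q$, so
\[
\dist(\hat v^k-z,E^\bullet_{\sigma,P})\le\|\mathrm{Id}-Q\|\,\dist(\hat v^k,U_\sigma)\le Cr_k/\sqrt{n_k}\le\rho_k .
\]
Since $E^\bullet_{\sigma,P}$ is a product, this implies \eqref{eq:watch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Error probability.} Suppose that a verification is run with $a^*(\hat v^k)\ne a^*(v)$. Then some $(i,j)\in\mathcal C(\hat v^k)$ has $\mu_i(v)<\mu_j(v)$. Given the past, its statistic in \eqref{eq:stop} is Gaussian with negative mean and unit variance. So \eqref{eq:stop} holds with probability at most $e^{-(1-2\theta)h_k}$. Since $(1-2\theta)\alpha\ge1+\varepsilon/2$, the error probability is at most
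\[
\sum_{k\ge0}\Big(\frac\delta{1+k}\Big)^{1+\varepsilon/2}\le\delta
\]
for small $\delta_0$.

\medskip\noindent\textbf{Stopping time.} Phase $k$ lasts at most $Cn_k$ steps, plus $\ell_k$ if there is a verification. By \eqref{eq:cdelta}, $\ell_k\le4Kh_k/\rho_k^2=4Kn_kh_k/r_k^4$. So the phase always lasts at most $n_kh_k$ steps.

The events $G_{k^*},G_{k^*+J},G_{k^*+2J},\dots$ are independent. By \eqref{eq:growth} and \eqref{eq:bad}, we have $\PP_v(G_k^c)\le\prod_{i=k}^{k+J-1}h_i^{-4}$. Lemma~\ref{lem:terminate} then gives
\begin{equation}\label{eq:tail}
\PP_v(\text{phase $k$ is reached})\le\prod_{i=k^*}^{k-1}h_i^{-4}\qquad\forall\,k>k^* .
\end{equation}
For such $k$, \eqref{eq:growth} gives $n_kh_k\le2n_{k^*}\prod_{i=k^*}^{k-1}h_i^2$. So the phases after $k^*$ have total expected duration at most $n_{k^*}$.

Now consider the phases $k\le k^*$. The terms $Cn_k$ sum to at most $Cn_{k^*}$. By \eqref{eq:bad}, verifications in phases that are not good contribute at most $\sum_{k\le k^*}n_k\le2n_{k^*}$ in expectation. By Lemma~\ref{lem:verify}, there is at most one verification in a good phase. Altogether, using \eqref{eq:kstar},
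\[
\E_v[\tau]\le(1-\theta)(1+2/r_0)^2h_{k^*}c^*(v)+Cn_{k^*}\le(1-\theta+o(1))\,c(v)\,h(x^*(v)).
\]
For small $\delta_0$, the algorithm is therefore $(\alpha,\delta)$-efficient.

\medskip\noindent\textbf{Communication.} A phase has at most four rounds (watch, alarms, census and verification), and so at most $4M$ uploads. By \eqref{eq:tail}, the expected number of phases $k\ge k^*$ is at most $2$. Lemma~\ref{lem:calm}, the count of calm phases and \eqref{eq:bad} give
\begin{equation}\label{eq:count}
\E_v[N]\le\sum_{k\text{ calm}}w^\bullet(\sigma^k)+\frac{8M}Jk^*+C,\qquad\E_v[\mathfrak r]\le\Big(1+\frac8J\Big)k^*+C .
\end{equation}

It remains to compare these sums with \eqref{eq:W}. Since $\log n_{k+1}\le(k+1)\log h_k$, we have
\[
h(\log n_{k+1})\le h_k+\alpha\log(1+\log h_k)\le h_k^{1+\gamma}.
\]
Consequently,
\[
\int_{\log n_k}^{\log n_{k+1}}\frac{\mathrm dx}{\log h(x)}\ge\frac{1-7\gamma}{1+\gamma}\ge\frac1{1+16\gamma}.
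\]
As $16\gamma=\varepsilon/(2M)$ and $W^\bullet\le MR$, the sum over calm $k$ in \eqref{eq:count} is at most $W^\bullet(v)+\varepsilon R(v)/2$.

If $k^*\ge2$, then $\Delta(v)<r_{k^*-1}\rho_{k^*-1}\le n_{k^*-2}^{-1/2}$. So $\sigma_x(v)$ is tied for all $x\le\log n_{k^*-2}$. Hence, in all cases, $k^*\le(1+\varepsilon/2)R(v)+2$. Substituting these two bounds and $8M/J\le\varepsilon/4$ into \eqref{eq:count} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:tuned}}

\begin{proof}
Let $k^\circ$ be the value of $k^*$ for $v^\circ$, and modify \alg{} as follows. In each phase $k\le k^\circ-2$, there is no watch. Instead, client $m$ uploads an alarm if $\|\hat v^k_m-v^\circ_m\|>\rho_k$, and a census is held if and only if there is an alarm. A census is always held in phase $k^\circ-1$, if $k^\circ\ge1$. Verifications and later phases are unchanged.

For $k\le k^\circ-2$, we have $\Delta(v^\circ)<r_{k+1}\rho_{k+1}\le\rho_k$. If such a phase is good and has no alarm under an instance $v$, then $\|v-v^\circ\|\le(\sqrt M+1)\rho_k$. This gives $\Delta(v)\le(2\sqrt M+3)\rho_k<r_k\rho_k$. Hence Lemma~\ref{lem:terminate} remains true, and the proof of efficiency in Appendix~\ref{app:upper} applies without change.

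Under $v^\circ$, a good phase $k\le k^\circ-2$ has no uploads. By \eqref{eq:bad} and \eqref{eq:tail},
\[
\E_{v^\circ}[N]\le4Mk^\circ/J+C\le\varepsilon R(v^\circ)+C.\qedhere
\]
\end{proof}

\end{document}
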